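\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf An elementary proof of Gowda's theorem on completely mixed games
and irreducible $Z$-transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gowda proved that a $Z$-transformation with value zero on a self-dual cone
gives a completely mixed linear game exactly when it is space-irreducible.
His proof draws on Perron--Frobenius theory for cones, on theorems of
Schneider--Vidyasagar and Elsner about exponentials, and on Kaplansky-type
results for linear games. We give a short, self-contained proof that invokes
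none of these. Sufficiency is obtained from two faces left invariant by
$(I+L)^{-1}$, after $L$ is scaled to have norm less than one. Necessity is
obtained by a dimension count, which is valid for every linear transformation
with value zero.
\end{abstract}

\noindent{\bf Key Words:} Linear game, completely mixed game,
$Z$-transformation, space-irreducibility, resolvent

\section{Introduction}

The study of completely mixed matrix games goes back to Kaplansky
\cite{kaplansky}. Raghavan \cite{raghavan} connected it with $M$-matrices by
proving that every $Z$-matrix of positive value gives such a game. Gowda and
Ravindran \cite{gowda-ravindran} carried these results over to self-dual
cones, and Gowda \cite{gowda} then settled the case of value zero. The purpose
of this paper is to give a simpler proof of Gowda's theorem.

We first describe the setting. Let $\V\neq\{0\}$ be a real inner product space
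of finite dimension, and let $K\subseteq\V$ be a {\it self-dual cone}, that is,
one equal to its dual $K^*:=\{y:\ip{x}{y}\geq 0\mbox{ for all }x\in K\}$.
Choose a point $e$ of the interior $K^\circ$. A {\it strategy} is a member of
the compact convex set
\[
\Delta(e):=\{x\in K:\ip{x}{e}=1\}.
\]
A linear transformation $L$ on $\V$ defines a zero-sum game $(L,e)$ with
pay-off $\ip{Lx}{y}$. A pair of strategies $(x,y)$ is {\it optimal} if
\begin{equation}\label{saddle}
\ip{Lx'}{y}\leq\ip{Lx}{y}\leq\ip{Lx}{y'}
\quad\mbox{for all }x',y'\in\Delta(e).
\end{equation}
By von Neumann's min-max theorem, optimal pairs exist. Their common pay-off is
the {\it value} $v(L,e)$. The game is {\it completely mixed} if all optimal
pairs lie in $K^\circ\times K^\circ$.

One calls $L$ a {\it $Z$-transformation}, and writes $L\in Z(K)$, if
\[
\big[\,p\in K,\ q\in K^*,\ \ip{p}{q}=0\,\big]\Rightarrow\ip{Lp}{q}\leq 0.
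\]
One calls $L$ {\it space-irreducible} if no face of $K$ other than $\{0\}$ and
$K$ spans an $L$-invariant subspace. Gowda's theorem (\cite{gowda}, Theorem
3.3) is the following.
\begin{itemize}
\item {\it If $L\in Z(K)$ and $v(L,e)=0$, then the game $(L,e)$ is completely
mixed exactly when $L$ is space-irreducible.}
\end{itemize}

The proof in \cite{gowda}, the only earlier one known to us, depends on:
\begin{itemize}
\item[$(a)$] the theorem of Schneider and Vidyasagar
\cite{schneider-vidyasagar} that $L\in Z(K)$ if and only if $\exp(-tL)$
preserves $K$ for all $t\geq 0$;
\item[$(b)$] their Perron--Frobenius theorem, applied to $L$, to its transpose
$L^T$, and to the restriction of $L$ to the span of a face;
\item[$(c)$] the results of Elsner \cite{elsner} that pass from irreducibility
of $L$ to irreducibility of some $\exp(-tL)$, along with Orlitzky's
observation that Elsner's irreducibility is space-irreducibility;
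\item[$(d)$] results on eigenvectors and transposes of irreducible
cone-preserving maps \cite{berman-plemmons,vandergraft};
\item[$(e)$] Kaplansky-type theorems for linear games (\cite{gowda}, Theorem
1.1), which reduce the completely mixed property to one player and determine
the kernel of $L$.
\end{itemize}
Our proof assumes none of $(a)$--$(e)$. Besides the existence of an optimal
pair, it needs only the nearest point in a closed convex set and the
rank--nullity theorem. Two changes account for the saving. For sufficiency, we
replace the exponential by the resolvent $(I+L)^{-1}$, which has the same
invariant subspaces as $L$, and we work directly with the optimal strategies,
so that no Perron eigenvector has to be produced. For necessity, we note that
$L$ cannot map the span of a nonzero face onto itself, because its range is
orthogonal to an interior point of $K$. This second step makes no use of the
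$Z$-property.

The individual tools are classical. Positivity of the resolvent of a
$Z$-transformation is well known; see \cite{elsner} and \cite{gowda-tao},
Theorem 6. We prove it from Moreau's decomposition \cite{moreau} by testing
against the negative part. That device, and the use of the resolvent to test
irreducibility, are familiar from the theory of positive semigroups
\cite{arendt,ouhabaz}. The two invariant faces that we use are standard in the
theory of cone-preserving maps; see \cite{vandergraft} and
\cite{berman-plemmons}, Chapter 1. Moving an optimal strategy along a line
until it reaches the boundary is an idea of Kaplansky \cite{kaplansky}; see
also \cite{gowda-ravindran}. Our contribution is the direct route to the
theorem that these tools and the dimension count provide.

Section 2 contains the elementary facts we need, with proofs. The theorem is
proved in Section 3.

\section{Preliminaries}

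We write $x\leq y$ (or $y\geq x$) for $y-x\in K$, and $x>0$ for
$x\in K^\circ$. Being self-dual, $K$ is closed and convex, and
$K\cap(-K)=\{0\}$. Its interior is described by
\begin{equation}\label{interior}
u>0\ \Leftrightarrow\ \ip{u}{z}>0\mbox{ whenever }0\neq z\geq 0.
\end{equation}
For $\Rightarrow$, pair $z$ with $u-\varepsilon z$, which is in $K$ for small
$\varepsilon>0$. For $\Leftarrow$, note that $\ip{u}{\cdot}$ has a positive
minimum on the unit vectors of $K$, so all points near $u$ are in $K^*=K$.

In particular, each nonzero element of $K$ is a positive multiple of a
strategy. Hence, when $v(L,e)=0$, condition (\ref{saddle}) on strategies $x,y$
becomes
\begin{equation}\label{optimal}
(x,y)\mbox{ is optimal}\ \Leftrightarrow\ L^Ty\leq 0\leq Lx.
\end{equation}
(Each side forces $\ip{Lx}{y}=0$.) For such a pair, the equalities
$\ip{x}{L^Ty}=\ip{Lx}{y}=0$ and (\ref{interior}) give
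\begin{equation}\label{slack}
x>0\Rightarrow L^Ty=0,\qquad y>0\Rightarrow Lx=0.
\end{equation}

\subsection{$Z$-transformations}

The following known lemma is the only place where the $Z$-property enters.
Here $\|L\|$ is the operator norm.

\begin{lemma}\label{resolvent}
If $L\in Z(K)$ and $\|L\|<1$, then $I+L$ is invertible and $(I+L)^{-1}$ maps
$K$ into $K$.
\end{lemma}

\begin{proof}
Since $\|L\|<1$, the map $I+L$ is injective, hence invertible. Suppose
$(I+L)z\geq 0$. Let $p$ be the point of $K$ nearest to $z$, and put $q:=p-z$.
Then $\ip{q}{u-p}\geq 0$ for all $u\in K$. The choices $u=0$ and $u=2p$ give
$\ip{p}{q}=0$, and consequently $q\in K^*$. By the $Z$-property,
\[
0\leq\ip{(I+L)(p-q)}{q}=\ip{Lp}{q}-\|q\|^2-\ip{Lq}{q}
\leq-(1-\|L\|)\,\|q\|^2.
\]
So $q=0$ and $z=p\geq 0$.
\end{proof}

\subsection{Faces and irreducibility}

A {\it face} of $K$ is a nonempty convex cone $F\subseteq K$ such that
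$0\leq z\leq a$ and $a\in F$ imply $z\in F$. Its span is $F-F$. It is immediate
from this definition that, for $x,y\geq 0$, the sets
\[
F_x:=\{z:0\leq z\leq\lambda x\mbox{ for some }\lambda>0\},\qquad
G_y:=\{z\geq 0:\ip{z}{y}=0\}
\]
are faces.

\begin{definition}[\cite{gowda}, Definition 2.6]
A linear transformation $L$ on $\V$ is {\it space-irreducible} if $\{0\}$ and
$K$ are the only faces $F$ for which $L(F-F)\subseteq F-F$.
\end{definition}

\section{The completely mixed property}

\begin{theorem}[Gowda \cite{gowda}]\label{main}
Consider a self-dual cone $K$ in a finite dimensional real inner product space
$\V$, a point $e\in K^\circ$, and $L\in Z(K)$ with $v(L,e)=0$. The game $(L,e)$
is completely mixed if and only if $L$ is space-irreducible.
\end{theorem}

\begin{proof}
{\it `If' part:} Let $L$ be space-irreducible. Multiplying $L$ by a positive
number affects neither the hypotheses nor the optimal pairs, so we may assume
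$\|L\|<1$. By Lemma \ref{resolvent}, $T:=(I+L)^{-1}$ preserves the order. Also,
\[
I-T=TL=LT.
\]
Suppose $T$ maps a face $F$ into itself. Being injective, $T$ then maps $F-F$
onto itself, so $L=T^{-1}-I$ leaves $F-F$ invariant. Thus $\{0\}$ and $K$ are
the only $T$-invariant faces.

Let $(x,y)$ be any optimal pair. By (\ref{optimal}), $x-Tx=T(Lx)\geq 0$. So
$0\leq z\leq\lambda x$ with $\lambda>0$ implies
$0\leq Tz\leq\lambda Tx\leq\lambda x$, and the face $F_x$ is $T$-invariant. It
contains $x\neq 0$, so it equals $K$. In particular, $\lambda x\geq e>0$ for
some $\lambda>0$, and therefore $x>0$.

Now (\ref{slack}) gives $L^Ty=0$, so $\ip{z-Tz}{y}=\ip{LTz}{y}=0$ for all $z$.
Hence the face $G_y$ is $T$-invariant. It does not contain $e$, so it equals
$\{0\}$. By (\ref{interior}), $y>0$. The game is completely mixed.

\medskip
\noindent{\it `Only if' part:} Let the game be completely mixed, and fix an
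optimal pair $(x,y)$. Then $x,y>0$, and $Lx=0=L^Ty$ by (\ref{slack}). Let
$F\neq\{0\}$ be a face whose span $W=F-F$ satisfies $L(W)\subseteq W$.

The vector $y$ is orthogonal to $L(W)$, but by (\ref{interior}) it is not
orthogonal to $W$. So $L:W\to W$ is not onto, and there is $0\neq w\in W$ with
$Lw=0$. Changing the sign of $w$ if necessary, we may assume $w\notin K$.

As $K$ is closed, $x+tw=t(w+x/t)$ lies outside $K$ for large $t$. Hence
$u:=x+tw$ is on the boundary of $K$ for some $t>0$, and $Lu=0$. If $u\neq 0$,
then by (\ref{optimal}) the pair $(u/\ip{u}{e},\,y)$ is optimal, although its
first entry is not in $K^\circ$. This is impossible, so $u=0$ and
$x=-tw\in W$.

Write $x=a-b$ with $a,b\in F$. Since $x>0$, every $z\in K$ satisfies
$0\leq\varepsilon z\leq x\leq a$ for some $\varepsilon>0$, and so belongs to
$F$. Thus $F=K$, and $L$ is space-irreducible.
\end{proof}

\noindent{\bf Remarks.} (1) The `only if' part did not use $L\in Z(K)$. So we
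have proved that {\it every linear transformation whose game has value zero
and is completely mixed is space-irreducible.}

\medskip
\noindent(2) Self-duality is only a notational convenience. Let $K$ be a proper
cone (closed, convex, pointed, with nonempty interior); games on such cones
are studied by Orlitzky \cite{orlitzky}. Fix $e\in K^\circ$ and
$f\in(K^*)^\circ$, and let the players choose $x\in K$ with $\ip{x}{f}=1$ and
$y\in K^*$ with $\ip{e}{y}=1$. Call the game completely mixed if all optimal
pairs lie in $K^\circ\times(K^*)^\circ$. Theorem \ref{main} then holds with the
same proof. One reads the inequalities for $y$ and $L^Ty$ in the order of
$K^*$, applies (\ref{interior}) with $u$ and $z$ in mutually dual cones, and
normalizes the boundary point $u$ by $\ip{u}{f}$.

\medskip
The next example shows that the `if' part needs the $Z$-property. It also
shows why the resolvent is easier to work with than the exponential.

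\begin{example}
Let
\[
A=\left[\begin{array}{rr}0&1\\-1&0\end{array}\right].
\]
On $\R^2_+$ with $e=(1,1)$, the matrix $A$ is space-irreducible and is not a
$Z$-matrix. The pair $x=y=(0,1)$ satisfies (\ref{saddle}) with pay-off zero.
So the game has value zero and is not completely mixed.

Now take the cone of $2\times2$ real positive semidefinite matrices and, as in
\cite{gowda}, Section 4.2, the $Z$-transformation $L(X)=AX+XA^T$. The
nontrivial faces are the rays through the matrices $uu^T$ with $u\neq 0$.
Since $L(uu^T)$ is nonzero and has trace zero, $L$ is space-irreducible. Yet
$\exp(-\pi L)$ is the identity, which leaves every face invariant. An argument
based on $\exp(-tL)$ must therefore avoid exceptional values of $t$, and in
\cite{gowda} this is done through Elsner's results. The resolvent always has
exactly the invariant subspaces of $L$.
\end{example}

\section{Concluding remarks}

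We derived Gowda's theorem from one inner product estimate, two invariant
faces, and a dimension count. The argument applies to all proper cones. It also
isolates the role of the $Z$-property, which serves only to make a resolvent
preserve the cone and is not needed for the necessity of space-irreducibility.

\end{document}
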